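\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\providecommand{\per}{\operatorname{per}}
\providecommand{\hf}{\operatorname{hf}}
\providecommand{\E}{\mathbb{E}}
\providecommand{\Q}{\mathbb{Q}}

\begin{document}

\title{Estimating Complex Gaussian Permanents and Hafnians in Time $1.49^N$:\\ A Photon-Removal Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a randomized classical algorithm for the permanent of an $N\times N$ matrix with independent standard complex Gaussian entries, and for the Hafnian of a symmetric $2N\times2N$ one. For every fixed $\varepsilon>0$ it uses $e^{(\kappa+\varepsilon)N}$ arithmetic operations and polynomial memory. Its relative error is exponentially small, except with exponentially small probability over the matrix and the algorithm. The constant $\kappa$ is an explicit integral, with $e^\kappa\simeq1.48$, whereas exact algorithms have a base close to $2$. Photons that occupy a common mode can be removed from the amplitude at polynomial cost, and their removal drives other photons into a common mode. We sustain this cascade by postselection, which accounts for the exponent $\kappa$. As a consequence, lossless boson sampling with $N$ single photons and a Haar-random interferometer on $m\gg N^2$ modes can be simulated in time $1.49^N\mathrm{poly}(m)$, with vanishing average total variation error. The same holds for Gaussian boson sampling with all modes equally squeezed, conditioned on $2N$ photons.
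\end{abstract}

\maketitle

\section{Introduction}

The permanent of a random matrix is a sum of $N!$ terms that cancel almost completely. An exact algorithm must reproduce every cancellation. An approximate one may ignore a part of the sum, provided it can show that this part is small after the cancellations have taken place.

Exact evaluation is $\#\mathrm P$-hard~\cite{Valiant}. The formulas of Ryser and Glynn~\cite{Ryser,Glynn} take about $2^N$ operations, as does Bj\"orklund's algorithm for a Hafnian of size $2N$~\cite{Bjorklund}. The base $2$ was lowered only recently, first by Curticapean~\cite{Curticapean} and then to $1.9845$~\cite{Per19845}. An exponential saving is also known for integer Hafnians~\cite{Matchings}. The Monte Carlo estimator of Gurvits~\cite{Gurvits} is slower still on Gaussian matrices, since its second moment is $N^N\approx e^NN!$.

These costs set the classical benchmark for boson sampling with single photons~\cite{AA} and with squeezed light~\cite{Hamilton}. The standard simulations spend the equivalent of polynomially many exact permanents or Hafnians on each sample~\cite{Neville,CC18,Bulmer}. Faster methods rely on frequent collisions~\cite{CC20}, on photon loss~\cite{GoJeong,Lim}, or on a nonzero mean of the entries~\cite{EldarMehraban,KLmean}. None of these is present in the ideal dilute experiment, on which the hardness argument of Aaronson and Arkhipov is based.

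Facchi, Mariano, Parisi, Pascazio and Scardicchio~\cite{FMPPS} studied the statistics of these amplitudes through Fyodorov's contour representation~\cite{Fyodorov}. They found that high moments are governed by a replica-symmetric saddle, with the same rate
\begin{equation}
\Lambda_{\mathbb C}(k)=2\ln\Gamma(k+1)-k\ln k
\label{eq:Lambda}
\end{equation}
for complex permanents and Hafnians. One may read this saddle as a condensate, in which the photons of all replicas share one mode. Here we show that condensation can also be provoked in a single amplitude, and used to compute it.

Let $Z$ be either $\per M/\sqrt{N!}$ or $\hf A/\sqrt{(2N-1)!!}$. Here $M$ is $N\times N$, $A$ is symmetric of size $2N$, and their independent entries are standard circular complex Gaussians. We write $\langle\cdot\rangle$ for the average over the matrix, so that $\langle|Z|^2\rangle=1$, and $\E$ for the average over the random choices of an algorithm. Arithmetic, elementary functions and the sampling of a uniform or Gaussian variable have unit cost. For $0<c\le1$ define
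\begin{equation}
\begin{split}
g(c)&=\int_0^\infty\frac{e^{-s}\,ds}{c+(1-c)s},\qquad\theta(c)=c^2g(c),\\
\psi(\theta)&=(1+\theta)\ln(1+1/\theta)+\tfrac12,\\
\kappa&=\int_0^1\psi(\theta(c))\,c^2|g'(c)|\,dc .
\end{split}
\label{eq:kappa}
\end{equation}
Numerical quadrature gives $\kappa\simeq0.393$ and $e^\kappa\simeq1.48$.

\medskip
{\bf Theorem 1.} {\it For every $\varepsilon>0$ there are $\alpha>0$ and a randomized estimator $W$, computed from the matrix in $O_\varepsilon(N^2)$ operations, such that for all large $N$}
\begin{equation}
\langle|\E W-Z|^2\rangle\le e^{-\alpha N},\qquad
\langle\E|W|^2\rangle\le e^{(\kappa+\varepsilon)N}.
\label{eq:main}
\end{equation}

The mean of $e^{(\kappa+2\varepsilon)N}$ independent copies therefore has mean square error at most $e^{-\alpha N}+e^{-\varepsilon N}$. The small-ball bound $\Pr[|Z|\le x]=O(Nx^2)$ holds for permanents~\cite{KLanti} and for Hafnians~\cite{Pant}. Hence the relative error is also exponentially small, except with exponentially small probability.

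\medskip
{\bf Theorem 2.} {\it Consider a lossless Haar-random interferometer $U$ on $m$ modes, with number-resolving detectors. Its input is either (i) $N$ single photons in distinct modes, or (ii) equal squeezed vacua in all modes, conditioned on a total of $2N$ photons. For every $\varepsilon>0$ there are $C,\alpha>0$ such that, for large $N$ and $m\ge CN^2$, a classical algorithm produces a sample in time $e^{(\kappa+\varepsilon)N}\mathrm{poly}(m)$ and memory $\mathrm{poly}(m)$. Its total variation error, averaged over $U$, is at most $8N^2/m+e^{-\alpha N}$.}

\medskip
Several ingredients are borrowed. We expose a Gaussian matrix one direction at a time, as in Bolthausen's analysis of the TAP equations~\cite{Bolthausen}. The fields evolve by small Gaussian increments, as in stochastic localization~\cite{Eldan} and incremental message passing~\cite{Montanari}. Expansions in coherent states are a familiar simulation tool~\cite{Marshall}, and the averages over a random mode are standard identities on the symmetric subspace~\cite{Harrow}.

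Section~\ref{sec:rep} represents the amplitude in Fock space and derives the identity that removes photons. Section~\ref{sec:prod} introduces a family of product states on which this identity is easy to implement. Section~\ref{sec:est} constructs the estimator and bounds its bias, first for permanents and then for Hafnians. Section~\ref{sec:time} solves the recursion for the photon number and completes the proof of Theorem~1. Section~\ref{sec:exp} proves Theorem~2, and Sec.~\ref{sec:concl} discusses the limitations. The Appendix contains the proofs of three lemmas and a density estimate.

\section{Permanents and their Fock-space representation}
\label{sec:rep}

For an entire function $F$ on $\mathbb C^N$, let $\|F\|^2$ be the mean of $|F(\xi)|^2$ over a standard complex Gaussian vector $\xi$. The homogeneous part of degree $n$, which describes $n$ photons, is denoted $F_n$. For a row state $F(\xi)$ and a column state $G(\eta)$ we define
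\begin{equation}
Z_n(F,G;M)=\frac{F_n(M\partial_\eta)\,G_n}{\sqrt{n!}}=Z_n(G,F;M^T).
\end{equation}
The normalized permanent is the case $n=N$, with both states equal to the product of all the coordinates. We have
\begin{equation}
\langle|Z_n(F,G;M)|^2\rangle=\|F_n\|^2\,\|G_n\|^2 .
\label{eq:norm}
\end{equation}
Indeed, both sides are invariant under separate unitary changes of $\xi$ and $\eta$. By Schur's lemma it is enough to compare them for $F=\xi_1^n$ and $G=\eta_1^n$, where both equal $n!^2$.

A unit vector $e$ defines a mode. Counting the photons in this mode gives the orthogonal decomposition
\begin{equation}
G=\sum_l\Pi_{e,l}G,\qquad\Pi_{e,l}G=\frac{(e^\dagger\eta)^l}{\sqrt{l!}}\,G^{e,l},
\end{equation}
where $G^{e,l}$ is invariant under translations along $e$, and $\|G^{e,l}\|=\|\Pi_{e,l}G\|$. Splitting off $l$ photons and detecting them by heterodyne, with outcome $x\in\mathbb C^N$, gives
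\begin{equation}
K_{x,l}F_n=\binom nl^{-1/2}\frac{(x\cdot\partial)^l}{l!}\,F_n .
\end{equation}
For standard Gaussian $x$, Wick's theorem and the identity $\sum_i\|\partial_iF_n\|^2=n\|F_n\|^2$ show that $\|K_{x,l}F_n\|^2$ has mean $\|F_n\|^2$.

Now draw a fresh standard Gaussian vector $x'$ and set
\begin{equation}
x=M\bar e,\qquad M'=M+(x'-x)e^T .
\label{eq:refresh}
\end{equation}
For each fixed $e$, the vector $x$ and the matrix $M'$ are independent and standard Gaussian. Moving a factor $e^\dagger\eta$ through $F_n(M\partial)$ replaces $F_n$ by $(x\cdot\partial)F_n$. Moreover, $M\partial$ and $M'\partial$ agree on functions invariant along $e$. Collecting the factorials,
\begin{equation}
Z_n(F,\Pi_{e,l}G;M)=Z_{n-l}(K_{x,l}F_n,G^{e,l};M').
\label{eq:transfer}
\end{equation}
Thus counting $l$ photons on one side splits off $l$ photons on the other. What remains is a smaller problem with a fresh Gaussian matrix. By~\eqref{eq:norm}, if $G^{e,l}$ is replaced by any fixed $H$, the right-hand side has mean square $\|F_n\|^2\|H_{n-l}\|^2$.

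\section{Product states}
\label{sec:prod}

A \emph{product state} is, up to a phase that the algorithm keeps track of, a function
\begin{equation}
F(\xi)=\prod_{i=1}^N\frac{y_i+\sqrt c\,(\xi_i-b_i)}{\sqrt{|y_i|^2+c}}\;e^{\bar b_i\xi_i-|b_i|^2/2}.
\label{eq:product}
\end{equation}
We call $c\in(0,1]$ its \emph{level} and $y_i$ its \emph{fields}. The initial states have $c=1$ and $y=b=0$.

Since $\|F\|=1$, the function $|F|^2$ is a probability density with respect to the Gaussian measure. Under this Husimi law the coordinates are independent, with means $\mu_i$ and variances $1+\nu_i$, where
\begin{equation}
\mu_i=b_i+\frac{\sqrt c\,y_i}{|y_i|^2+c},\qquad\nu_i=\frac{c^2}{(|y_i|^2+c)^2}.
\end{equation}
On average there are $|\mu|^2$ photons in the condensate mode $\mu/|\mu|$, and $\sum_i\nu_i$ others.

The unitary displacement $D_vF(\xi)=F(\xi+v)e^{-v^\dagger\xi-|v|^2/2}$ maps product states to product states. It subtracts $v$ from $b$ and $\mu$, and changes neither the level nor the fields.

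\subsection{Splitting}

For $0\le t<1$, substitution in~\eqref{eq:product} gives
\begin{equation}
F(\sqrt{1-t}\,\xi+\sqrt t\,x)=w(x)F'(\xi),\qquad w(x)>0,
\label{eq:beam}
\end{equation}
where $F'$ is a product state with
\begin{equation}
\begin{gathered}
c'=(1-t)c,\qquad b'=\sqrt{1-t}\,b,\\
y'=y+\sqrt{ct}\,(x-\sqrt t\,b),\\
w(x)^2e^{-|x|^2}=e^{-|x-\sqrt t\,b|^2}\prod_i\frac{|y_i'|^2+c'}{|y_i|^2+c}.
\end{gathered}
\label{eq:split}
\end{equation}
To \emph{split} $l$ of $n$ photons along $x$, we take $t=l/n$, draw a uniform phase $\omega$, and form $F'$ with $\omega x$ in place of $x$. Taylor expansion gives
\begin{equation}
K_{x,l}F_n=\E_\omega\big[P^{-1/2}\,\bar\omega^{\,l}\,w(\omega x)\,F'_{n-l}\big],
\label{eq:splitweight}
\end{equation}
where $P=\binom nlt^l(1-t)^{n-l}\ge1/(n+1)$. The scalar multiplying $F'_{n-l}$ is the weight of the operation.

The function $w^2$ is a probability density with respect to the Gaussian measure, which we call the \emph{Born law}. By~\eqref{eq:split}, under this law each field receives an independent Gaussian increment of variance $c-c'$, reweighted by $(|y_i'|^2+c')/(|y_i|^2+c)$. This rule does not involve $b$, and the ratios telescope.

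Start from the initial state and apply any displacements, together with Born-distributed splittings at prescribed fractions $t$. At level $c$ the fields are then independent. Each has density $|y|^2+c$ with respect to a complex Gaussian of variance $1-c$, so the mean of $\nu_i$ is $\theta(c)$.

Fix $\delta\in(0,1)$ and call a product state \emph{typical} if
\begin{equation}
\Big|\sum_i\nu_i-N\theta(c)\Big|\le\delta N/2 .
\label{eq:typical}
\end{equation}
Since $0\le\nu_i\le1$, Hoeffding's inequality shows that~\eqref{eq:typical} fails with probability at most $2e^{-\delta^2N/2}$.

\subsection{Counting}

Put $R=\delta\sqrt N/8$. To \emph{count} $l$ photons of a product state $G$ in the mode $e$, we draw $\beta$ and $\beta'$ uniformly in the disks of radius $R$ centered at $e^\dagger\mu$ and at $0$. The new state and its weight are
\begin{equation}
G'=D_{\beta'e}D_{\beta e}G,\qquad
\chi=R^4\,\frac{\bar\beta^{\,l}}{\sqrt{l!}}\,e^{-(|\beta|^2+|\beta'|^2)/2}.
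\end{equation}
Note that $|\chi|\le R^4$. In the next two lemmas $\alpha>0$ depends only on $\delta$, and $N$ is large.

\medskip
{\bf Lemma 1.} {\it For every product state $G$, mode $e$ and index $l$, one has $\|\E[\chi G']-G^{e,l}\|\le e^{-\alpha N}$.}

\medskip
{\bf Lemma 2.} {\it If $G$ is a typical product state with $|\mu|\le2R$, and $n\le N$ satisfies $|n-N\theta(c)|>\delta N$, then $\|G_n\|\le e^{-\alpha N}$.}

\section{The estimator}
\label{sec:est}

The estimator has parameters $h\in(0,1/4)$, integers $T$ and $J$, and the tolerance $\delta$, all independent of $N$. It performs $T$ rounds and then a final evaluation. Each round consists of one \emph{postselection} followed by $J$ \emph{cleanings}.

From now on $C$ and $\alpha$ denote positive constants that depend only on these parameters and may change from line to line. Section~\ref{sec:time} shows that, for small $\delta$, the ratio $n/N$ and the levels stay above a positive constant. In particular, all splittings below have $t<1$.

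\subsection{Permanent}

A configuration $\sigma=(F,G,n)$ consists of two product states and a photon number, at a given position in the schedule. Its amplitude is $Z_\sigma=Z_n(F,G;\cdot)$. We define an estimator $W_\sigma$ of $Z_\sigma$ in terms of the estimator $W_{\sigma'}$ for the next configuration. The estimator of Theorem~1 is that of the initial configuration.

\medskip
{\bf Cleaning}--- Cleanings act alternately on $F$ and on $G$. We describe the second case; the first follows by transposing $M$.

Let $e=\mu/|\mu|$ be the condensate mode of $G$, or any mode if $\mu=0$. Draw $l$ uniformly from
\begin{equation}
I=\{0\le l\le n:\ |n-l-N\theta(c_G)|\le\delta N\},
\label{eq:window}
\end{equation}
and return $0$ if $I$ is empty. Count $l$ photons of $G$ in the mode $e$. Form $x$ and $M'$ as in~\eqref{eq:refresh}, and split $l$ photons of $F$ along $x$. With $\sigma'=(F',G',n-l)$, set
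\begin{equation}
W_\sigma(M)=\Xi\,W_{\sigma'}(M'),
\end{equation}
where $\Xi$ is $|I|$ times the two weights.

\medskip
{\bf Postselection}--- Put
\begin{equation}
\begin{gathered}
r=\lfloor hn\rfloor,\qquad L=\Big\lfloor\frac{r(n+N-1)}{N+r-2}\Big\rfloor,\qquad\rho^4=e^{-r/(n-r)},\\
p=\binom{n-L+N-2}{N-2}\Big/\binom{n+N-1}{N-1}.
\end{gathered}
\label{eq:post}
\end{equation}
Let $e$ be uniform on the unit sphere. By Schur's lemma, $\E_e\Pi_{e,L}$ is a scalar in degree $n$, and its trace shows that the scalar is $p$. Hence
\begin{equation}
Z_\sigma=p^{-1}\E_eZ^e,\qquad Z^e=Z_n(F,\Pi_{e,L}G;\cdot).
\label{eq:frame}
\end{equation}

We first construct an estimator $X_e$ of $p^{-1/2}Z^e$. Let $v=|v|e$, where $|v|^2$ has the Gamma law of shape $N+r$. Differentiating $r$ times along $e$ gives
\begin{equation}
\begin{split}
p^{-1/2}(G^{e,L})_{n-L}&=\Omega\,(K_{v,r}G_n)^{e,L-r},\\
\Omega^2&=\frac{r!\binom nr}{p\binom Lr|v|^{2r}} .
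\end{split}
\label{eq:self}
\end{equation}
Accordingly, we split $r$ photons of $G$ along $v$, and count $L-r$ photons of the result in the mode $e$. We then split $L$ photons of $F$ along $x=M\bar e$. With $\sigma'=(F',G',n-L)$, we set $X_e(M)=\Xi\,W_{\sigma'}(M')$, where $\Xi$ is $\Omega$ times the three weights.

Inserting $X_e$ directly into~\eqref{eq:frame} could amplify its bias by the exponentially large factor $p^{-1/2}$. We prevent this by filtering. Draw uniform phases $z_1,z_2$ and an independent copy $M''$ of $M$, and put
\begin{equation}
\begin{split}
U_e&=z_1(1-\bar ee^T)+z_2\,\bar ee^T,\\
\widetilde M&=\rho\,MU_e+\sqrt{1-\rho^2}\,M'',\\
W_\sigma(M)&=p^{-1/2}\rho^{-n}\,\bar z_1^{\,n-L}\bar z_2^{\,L}\,X_e(\widetilde M).
\end{split}
\label{eq:filter}
\end{equation}
For all values of $e,z_1,z_2$, the matrix $\widetilde M$ is standard Gaussian. Averaging over $z_1,z_2,M''$ defines an operator on square-integrable functions of $M$,
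\begin{equation}
S_ef(M)=\rho^{-n}\,\E\big[\bar z_1^{\,n-L}\bar z_2^{\,L}f(\widetilde M)\big].
\end{equation}

{\bf Lemma 3.} {\it The operator $S_e$ is self-adjoint, $S_eZ^e=Z^e$, and}
\begin{equation}
\|\E_eS_e^2\|\le\frac{\binom nr}{\binom Lr\binom{N+r-1}r}\le(n+1)\,p .
\label{eq:lemma3}
\end{equation}

Testing against a unit vector and using the Cauchy--Schwarz inequality, we obtain, for an \emph{arbitrary} family of functions $f_e$,
\begin{equation}
\big\langle|p^{-1/2}\E_eS_ef_e|^2\big\rangle\le(n+1)\,\E_e\langle|f_e|^2\rangle .
\label{eq:noamp}
\end{equation}
Postselection therefore increases the variance exponentially, but the bias only polynomially. This is what allows us to discard atypical terms at later steps.

\medskip
{\bf Final evaluation}--- Let $D=\binom{N+n-1}n$. For uniform $e$ one has $G_n=D\,\E_e[G_n(e)(e^\dagger\eta)^n]$ and $\E_e|G_n(e)|^2=\|G_n\|^2/(n!D)$. Thus
\begin{equation}
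W_\sigma(M)=\sqrt{n!}\,D\,G_n(e)\,F_n(M\bar e)
\label{eq:final}
\end{equation}
is unbiased, and its second moment is at most $D$.

Evaluating a homogeneous part of~\eqref{eq:product} at a point requires $O(N^2)$ operations, by univariate polynomial multiplication. Every other step also takes $O(N^2)$ operations, and the number of steps is constant.

\medskip
{\bf Bias and second moment}--- Define
\begin{equation}
B(\sigma)=\langle|\E W_\sigma-Z_\sigma|^2\rangle,\qquad V(\sigma)=\langle\E|W_\sigma|^2\rangle .
\end{equation}
Let $\Q$ be the Markov chain of configurations that makes the same choices as the estimator, except that the splitting vectors $\omega x$ and $\omega v$ follow the Born law. It is stopped when $I$ is empty.

In both kinds of step, $M'$ is standard Gaussian and independent of $(\Xi,\sigma')$. Moreover, for every function $\Phi\ge0$,
\begin{equation}
\big\langle\E|\Xi|^2\Phi(\sigma')\big\rangle\le N^C\,\E_\Q\Phi(\sigma').
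\label{eq:change}
\end{equation}
Indeed, each factor $w^2$ changes a Gaussian law into the Born law, and the factors $|I|$, $P^{-1/2}$ and $\chi$ are polynomially bounded. The density of $v$ with respect to the Gaussian law is $|v|^{2r}/[r!\binom{N+r-1}r]$. Its product with $\Omega^2$ is at most $n+1$, by~\eqref{eq:lemma3}.

Consider a cleaning. Summing~\eqref{eq:transfer} over $l$ and using~\eqref{eq:splitweight}, we find three contributions to $\E W_\sigma-Z_\sigma$.
\begin{enumerate}
\item The bias of $W_{\sigma'}$. By Jensen's inequality and~\eqref{eq:change}, it contributes a mean square of at most $N^C\E_\Q B(\sigma')$.
\item The replacement of $G^{e,l}$ by $\E[\chi G']$ for $l\in I$. It is exponentially small by Lemma~1 and the remark after~\eqref{eq:transfer}.
\item The omitted terms $l\notin I$. Each has mean square at most $\|(G^{e,l})_{n-l}\|^2\le1$.
\end{enumerate}
For the last contribution, note that every possible $G'$ has the level and fields of $G$, and a mean of length at most $2R$. If $G$ is typical, Lemmas~1 and~2 make each omitted term exponentially small. Therefore
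\begin{equation}
B(\sigma)\le N^C\big[\E_\Q B(\sigma')+\mathbf 1_{G\text{ atypical}}+e^{-\alpha N}\big].
\label{eq:recursion}
\end{equation}

For a postselection, Eq.~\eqref{eq:frame} and Lemma~3 give $\E W_\sigma-Z_\sigma=p^{-1/2}\E_eS_ef_e$, where
\begin{equation}
f_e=\E[X_e\,|\,e]-p^{-1/2}Z^e .
\end{equation}
By~\eqref{eq:transfer} and~\eqref{eq:self}, only the first two contributions occur in $f_e$. Equations~\eqref{eq:noamp} and~\eqref{eq:change} then give~\eqref{eq:recursion} again, without the indicator.

The photon numbers and the levels evolve independently of the fields, because~\eqref{eq:window} and~\eqref{eq:post} do not involve the fields. Conditioning on the photon numbers, we may apply the bound following~\eqref{eq:typical}. Under $\Q$, the state to be cleaned is thus atypical with probability at most $2e^{-\delta^2N/2}$.

The final evaluation has no bias. Iterating~\eqref{eq:recursion} over the constant number of steps proves the first inequality of~\eqref{eq:main}. Likewise,~\eqref{eq:change} and~\eqref{eq:filter} give
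\begin{equation}
V\le N^C\max\Big[D\prod_{\text{postselections}}p^{-1}e^{rn/(2(n-r))}\Big],
\label{eq:V}
\end{equation}
where the maximum is over the possible sequences of photon numbers.

\subsection{Hafnian}

Let $d=2N$. The diagonal of $A$ does not affect the Hafnian, and we fill it with independent Gaussians of variance $2$. The law of $A$ is then invariant under $A\mapsto U^TAU$ for unitary $U$. There is now a single state $F$ on $\mathbb C^d$, and for even $n$ we define
\begin{equation}
Z_n(F;A)=\frac{(\frac12\partial^TA\partial)^{n/2}F_n}{(n/2)!\,\sqrt{(n-1)!!}} .
\end{equation}
The normalized Hafnian is the case $F=\xi_1\cdots\xi_d$, $n=d$. Schur's lemma and the example $F=\xi_1^n$ give $\langle|Z_n|^2\rangle=\|F_n\|^2$.

Given a mode $e$, decompose
\begin{equation}
A=a\,ee^T+x_0e^T+ex_0^T+A^\perp,
\end{equation}
with $e^\dagger x_0=0$ and $A^\perp\bar e=0$. The three components $a,x_0,A^\perp$ are independent, and $a$ has variance $2$. With fresh Gaussians, complete $x_0$ to a standard vector $x$, and $A^\perp$ to a matrix $A'$ distributed as $A$.

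Of the $l$ photons in the mode $e$, suppose that $2k$ are paired with each other and $s=l-2k$ with the remaining ones. With $H=(F^{e,l})_{n-l}$, the sum over pairings gives
\begin{equation}
Z_n(\Pi_{e,l}F;A)=\sum_k\frac{\sqrt{\pi_k}\,a^k}{\sqrt{2^kk!}}\,Z_{n-l-s}(K_{x,s}H;A'),
\label{eq:hftransfer}
\end{equation}
where
\begin{equation}
\pi_k=\frac{l!}{2^kk!}\binom{n-l}s\frac{(n-l-s-1)!!}{(n-1)!!}.
\end{equation}
This is the probability that a uniform perfect matching of $n$ points has $k$ pairs inside a given set of size $l$. For any $H$ of degree $n-l$, the terms of~\eqref{eq:hftransfer} are orthogonal, with mean squares $\pi_k\|H\|^2$.

Exchanging two points of a matching changes $s$ by at most $2$. By the bounded-difference inequality for permutations~\cite{McDiarmid}, the values of $k$ that violate
\begin{equation}
|s-l(n-l)/n|\le\delta d
\label{eq:swindow}
\end{equation}
have total probability at most $e^{-\alpha N}$.

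We use the previous estimator, with $N$ replaced by $d$ and three changes.

First, where we split the other state, we now draw $k$ uniformly among the values with $\pi_k>0$ that satisfy~\eqref{eq:swindow}. We split $s$ of the $n-l$ photons of the state just counted, along $x$. The weight is multiplied by the number of these values of $k$, and by $\sqrt{\pi_k}\,a^k/\sqrt{2^kk!}$. The last factor has mean square at most one and is independent of $x$ and $A'$.

Second, in the filter we take
\begin{equation}
\widetilde A=\rho\,U_e^TAU_e+\sqrt{1-\rho^2}\,A'',\qquad\rho^2=e^{-r/(n-r)},
\end{equation}
and replace the prefactor $\rho^{-n}$ by $\rho^{-n/2}$. Lemma~3 is proved in the Appendix for this case too.

Third, the final evaluation is $D\,F_n(e)\,a^{n/2}\sqrt{(n-1)!!}$. It is unbiased, with second moment at most $D$.

The omitted values of $k$ add an exponentially small term to~\eqref{eq:recursion}. The choice of $k$ does not involve the fields. Hence~\eqref{eq:change}, the bound on the bias and~\eqref{eq:V} all hold as before.

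\section{From photon numbers to running times}
\label{sec:time}

It remains to follow the photon numbers. The function $g$ is strictly convex, with $g(1)=1$, $g'(1)=0$ and $g(0^+)=\infty$, so it is strictly decreasing. The function
\begin{equation}
c\,g(c)=\int_0^\infty\frac{e^{-s}\,ds}{1+(1/c-1)s}
\end{equation}
increases from $0$ to $1$, and hence so does $\theta(c)$.

For the permanent, introduce $u=n/(Nc_Fc_G)$, which initially equals $1$. A cleaning of $G$ multiplies $n$ and $c_F$ by the same factor, and so preserves $u$. By~\eqref{eq:window}, as $\delta\to0$ it replaces $c_F$ by $f_u(c_G)$, where
\begin{equation}
f_u(c)=c\,g(c)/u .
\label{eq:map}
\end{equation}
A cleaning of $F$ does the same with the two sides exchanged.

A postselection multiplies $n$ and $c_F$ by $1-L/n$, and $c_G$ by $1-r/n$. For large $N$ it therefore divides $u$ by $1-h$. Writing $\theta=n/N\le1$, we also have
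\begin{equation}
\frac Ln\to\frac{h(1+\theta)}{1+h\theta}\le h(1+\theta)\le2h .
\label{eq:Lbound}
\end{equation}

These limiting rules form a finite recursion, which is continuous and keeps all variables positive. As $N\to\infty$ and then $\delta\to0$, every possible sequence of photon numbers and levels follows it uniformly. This gives the lower bounds used in Sec.~\ref{sec:est}.

For the Hafnian, put $u=n/(dc^2)$ and $\theta=n/d$. By~\eqref{eq:swindow}, in the same limit the transfer~\eqref{eq:hftransfer} multiplies $n$ by $(1-l/n)^2$ and $c$ by $1-l/n$. A cleaning again preserves $u$ and replaces $c$ by $f_u(c)$. A postselection divides $u$ by $(1-h)^2$.

For $u>1$, the map $f_u$ is increasing and has a single fixed point in $(0,1]$, namely $c^*=g^{-1}(u)$. It lies above the identity to the left of $c^*$ and below it to the right. Its iterates therefore converge to $c^*$, uniformly on compact subsets of $(0,1]$. At this point the photon density is $uc^{*2}=\theta(c^*)$.

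Let $\Delta=-\ln(1-h)$ for the permanent, and twice this for the Hafnian. For fixed $T$ and large $J$, the photon density after $j$ rounds is arbitrarily close to
\begin{equation}
\theta_j=\theta\big(g^{-1}(e^{j\Delta})\big).
\end{equation}
In both cases the next postselection has $r\le N\Delta\theta_j$, up to an arbitrarily small multiple of $N$.

From~\eqref{eq:post},
\begin{equation}
\begin{split}
p^{-1}&=\frac{n+N-1}{N-1}\prod_{i=0}^{L-1}\frac{n-i+N-2}{n-i}\\
&\le3\Big(1+\frac N{n-L}\Big)^L,
\end{split}
\end{equation}
with $d$ in place of $N$ for the Hafnian. Using~\eqref{eq:Lbound} and $\ln(1+\lambda x)\le\lambda\ln(1+x)$ for $\lambda\ge1$, we obtain
\begin{equation}
\ln p^{-1}+\frac{rn}{2(n-r)}\le\frac{r\,\psi(\theta)}{1-2h}+o(N).
\end{equation}
The function $\theta\psi(\theta)$ is increasing. Comparing the sum with an integral over $\tau=\ln g(c)$,
\begin{equation}
\begin{split}
\sum_{j<T}\Delta\,\theta_j\psi(\theta_j)&\le\Delta\psi(1)+\int_0^\infty\theta\,\psi(\theta)\,d\tau\\
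&=\Delta\psi(1)+\kappa .
\end{split}
\end{equation}

Given $\varepsilon$, we first choose $h$ so that $(\kappa+\Delta\psi(1))/(1-2h)<\kappa+\varepsilon/3$. Next we choose $T$. Since $\theta_T\to0$, and $N^{-1}\ln D$ tends to zero with the final photon density, we can ensure $D\le e^{\varepsilon N/3}$. Finally we take $J$ large and $\delta$ small. Equation~\eqref{eq:V} gives the second inequality of~\eqref{eq:main}, and Theorem~1 is proved.

To evaluate $\kappa$, note that $c^2|g'|\,dc=2\theta\,dc/c-d\theta$ and $\int_0^1\psi(\theta)\,d\theta=1+2\ln2$. Also, integrating first over $c$ and then by parts,
\begin{equation}
\int_0^1c\,g(c)\,dc=\int_0^\infty se^{-s}\,\frac d{ds}\Big(\frac{\ln s}{1-s}\Big)ds=\gamma,
\end{equation}
where $\gamma$ is Euler's constant. Hence
\begin{equation}
\kappa=\gamma-1-2\ln2+2\int_0^1\theta(1+\theta)\ln\Big(1+\frac1\theta\Big)\frac{dc}c .
\label{eq:kappa2}
\end{equation}
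Here $g(c)=e^xE_1(x)/(1-c)$, with $x=c/(1-c)$ and $E_1$ the exponential integral. Table~\ref{tab} lists the integrand. Quadrature gives $1.101$ for the integral, so that $\kappa\simeq0.393$, while $\ln1.49\simeq0.399$. The theorems are stated in terms of $\kappa$; only the decimal values rely on this quadrature.

\begin{table}
\caption{The integrand of~\eqref{eq:kappa2}, which vanishes as $c\to0$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{ccc|ccc}
$c$ & $g(c)$ & integrand & $c$ & $g(c)$ & integrand\\
\hline
0.025 & 3.275 & 0.508 & 0.5 & 1.193 & 1.139\\
0.05 & 2.684 & 0.677 & 0.6 & 1.121 & 1.176\\
0.1 & 2.146 & 0.847 & 0.7 & 1.068 & 1.217\\
0.2 & 1.676 & 0.990 & 0.8 & 1.032 & 1.264\\
0.3 & 1.440 & 1.057 & 0.9 & 1.009 & 1.318\\
0.4 & 1.293 & 1.101 & 1 & 1 & 1.386\\
\end{tabular}
\end{ruledtabular}
\end{table}

The same identities show why the exponent is small. In the limit, the sum of $r/N$ over all postselections is
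\begin{equation}
\int_0^1c^2|g'(c)|\,dc=2\gamma-1=-\Lambda_{\mathbb C}'(1)\simeq0.154 .
\label{eq:sumrule}
\end{equation}
Only this many photons are paid for, each at the price $\psi(\theta)$, and the cascade removes the rest. Their number is minus the slope at $k=1$ of the replica-symmetric expression~\eqref{eq:Lambda}, although that expression describes the moments only for $k\ge2$.

\section{Implications for the experiments}
\label{sec:exp}

We now prove Theorem~2 by rejection sampling, a method applied to boson sampling in~\cite{Neville}. Let $n_0$ be the number of detected photons, equal to $N$ in case (i) and to $2N$ in case (ii). Let $q_U$ be the probability of a collision-free outcome. The output law averaged over $U$ is uniform on all occupation patterns, by Schur's lemma, so the average of $q_U$ is
\begin{equation}
\prod_{j<n_0}\frac{m-j}{m+j}\ge1-\frac{4N^2}m .
\label{eq:collision}
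\end{equation}

{\bf Boson sampling with single photons}--- A collision-free outcome $S$ has probability $|\per U_S|^2=N!\,m^{-N}Y_S$, where $Y_S=|Z(\sqrt m\,U_S)|^2$. Since $N!\binom mN\le m^N$, the uniform average of $Y_S$ over $S$ is at least $q_U$.

{\bf Gaussian boson sampling}--- Conditioned on $2N$ photons, the probability is $|\hf B_S|^2/\binom{m/2+N-1}N$, with $B=UU^T$~\cite{Hamilton}. We put $Y_S=|Z(\sqrt m\,B_S)|^2$. Since $\binom{m/2+N-1}N\ge(m/2)^N/N!$, the uniform average of $Y_S$ is again at least $q_U$.

{\bf The sampler}--- Put $Y_{\max}=e^{\varepsilon N}$. In each trial, draw $S$ uniformly among the collision-free outcomes. Compute the mean $\widehat Z$ of $e^{(\kappa+2\varepsilon)N}$ copies of the estimator, and accept $S$ with probability $\min(|\widehat Z|^2/Y_{\max},1)$. If $4NY_{\max}$ trials all fail, output anything.

An accepted outcome has a law proportional to $\widehat Y_S=\E\min(|\widehat Z|^2,Y_{\max})$. Let $\Delta_U$ be the uniform average of $|\widehat Y_S-Y_S|$. If $q_U\ge1/2$ and $\Delta_U\le1/4$, all trials fail with probability at most $e^{-N}$. The accepted law is then within $2\Delta_U$ of the ideal law conditioned on no collision. For every $U$, the total variation error is therefore at most
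\begin{equation}
2(1-q_U)+4\Delta_U+e^{-N}.
\label{eq:tv}
\end{equation}

For a Gaussian matrix, with $Y=|Z|^2$,
\begin{equation}
\langle|\widehat Y-Y|\rangle\le\big\langle\E\big||\widehat Z|^2-Y\big|\big\rangle+\langle Y^2\rangle/Y_{\max}.
\label{eq:cap}
\end{equation}
The first term is exponentially small by Theorem~1 and the Cauchy--Schwarz inequality. So is the second, because $\langle Y^2\rangle$ equals $N+1$ for the permanent and $4^N/\binom{2N}N$ for the Hafnian~\cite{FMPPS}.

The Appendix shows that the density of $\sqrt m\,U_S$, or of $\sqrt m\,B_S$, is at most $2e^{C_0N^3/m}$ times the Gaussian density, with $C_0$ an absolute constant. If $m\ge CN^2$ with $C$ large enough, the average of $\Delta_U$ is thus exponentially small. Equations~\eqref{eq:collision} and~\eqref{eq:tv} prove Theorem~2, after rescaling $\varepsilon$.

\section{Conclusions}
\label{sec:concl}

Complex Gaussian permanents and Hafnians can be estimated to exponentially small relative error in $e^{(\kappa+\varepsilon)N}$ operations, with $e^\kappa\simeq1.48$. Ideal dilute boson sampling, of both kinds considered here, can be simulated approximately within the same bound. The computation is an average of independent quadratic-time samples and needs only polynomial memory. At the level of exponents, it handles about $1.7$ times as many photons as the exact algorithms for the same work.

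The result is asymptotic. The degree of the polynomial factors in~\eqref{eq:V} grows with the number of steps, and we make no claim about present experimental sizes. The algorithm is still exponential, so it is compatible with the hardness conjectures of~\cite{AA}.

The proof uses the complex Gaussian law essentially. It does not cover worst-case matrices, real or $\pm1$ entries, or interferometers with $m=O(N)$ modes. Nor do we claim that $\kappa$ is optimal. If the price $\psi$ of a postselected photon could be reduced to one, Eq.~\eqref{eq:sumrule} would give the base $e^{2\gamma-1}\simeq1.17$. Whether this can be achieved remains open.

\appendix
\section*{Appendix}

{\bf Concentration of the Husimi law}--- For a product state, $\zeta=\eta_i-b_i$ has density
\begin{equation}
\frac{|y_i+\sqrt c\,\zeta|^2}{|y_i|^2+c}\,\frac{e^{-|\zeta|^2}}\pi\le(1+|\zeta|^2)\,\frac{e^{-|\zeta|^2}}\pi .
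\end{equation}
The variables $\eta_i-\mu_i$ are therefore independent, centered and uniformly sub-Gaussian. The Hoeffding and Bernstein inequalities~\cite{Vershynin} give an absolute constant $a_0>0$ such that, for unit $e$ and $0<\lambda\le1$,
\begin{gather}
\Pr[|e^\dagger(\eta-\mu)|>R]\le4e^{-a_0R^2},\label{eq:lin}\\
\Pr\Big[\Big||\eta-\mu|^2-N-\sum_i\nu_i\Big|>\lambda N\Big]\le2e^{-a_0\lambda^2N}.\label{eq:quad}
\end{gather}

{\bf Proof of Lemma 1}--- Let $\Pi=\Pi_{e,0}$ and $k_l(\beta)=e^{-|\beta|^2/2}\bar\beta^{\,l}/\sqrt{l!}$. Orthogonality of the monomials and the reproducing property of the Gaussian kernel give
\begin{equation}
\begin{split}
G^{e,l}&=\int\frac{d^2\beta}\pi\,k_l(\beta)\,\Pi D_{\beta e}G,\\
\Pi&=\int\frac{d^2\beta'}\pi\,e^{-|\beta'|^2/2}D_{\beta'e}.
\end{split}
\end{equation}
The mean $\E[\chi G']$ is obtained by restricting these integrals to the two disks.

The function $\|\Pi D_{\beta e}G\|^2/\pi$ is the Husimi density of $e^\dagger\eta$ at $\beta$, and $\int|k_l|^2d^2\beta/\pi=1$. By the Cauchy--Schwarz inequality and~\eqref{eq:lin}, restricting the first integral causes an error of norm at most $2e^{-a_0R^2/2}$.

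On its disk, $\int|k_l|\,d^2\beta/\pi\le R$. Since displacements are unitary, restricting the second integral adds at most $2Re^{-R^2/2}$. As $R^2=\delta^2N/64$, the lemma follows.

\medskip
{\bf Proof of Lemma 2}--- Expand
\begin{equation}
|\eta|^2=|\eta-\mu|^2+2\,\mathrm{Re}\,\mu^\dagger(\eta-\mu)+|\mu|^2,
\end{equation}
where $|\mu|^2\le\delta N/16$. By~\eqref{eq:lin} and~\eqref{eq:quad}, $|\eta|^2$ lies within $\delta N/4$ of $N+\sum_i\nu_i$, except with exponentially small probability.

Averaging over a global phase shows that the law of $|\eta|^2$ is a mixture of Gamma laws of shapes $N+n$, with weights $\|G_n\|^2$. For $n\le N$, the $n$th law gives mass at least $1/2$ to the interval of radius $\delta N/4$ about $N+n$. The hypotheses imply $|n-\sum_i\nu_i|>\delta N/2$, so the two intervals are disjoint. Hence $\|G_n\|^2$ is exponentially small.

\medskip
{\bf Proof of Lemma 3}--- We use the Wiener--It\^o decomposition of the square-integrable functions of $M$~\cite{Janson}. The component of bidegree $(a,b)$ is $\mathrm{Sym}^a(\mathcal V)\otimes\mathrm{Sym}^b(\overline{\mathcal V})$, where $\mathcal V=\mathbb C^N\otimes\mathbb C^N$ is the space of linear forms in $M$. Unitary substitutions act on it by tensor powers. Averaging over $M''$ acts as multiplication by $\rho^{a+b}$.

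The average over $z_1,z_2$ is the orthogonal projection $\mathcal P_e$ on the functions that transform as $z_1^{n-L}z_2^L$. It vanishes unless $a-b=n$. On the bidegree $(n+j,j)$ we thus have
\begin{equation}
S_e=\rho^{2j}\mathcal P_e .
\end{equation}
So $S_e$ is self-adjoint. It fixes $Z^e$, which has $j=0$ and is homogeneous of degree $L$ in $M\bar e$.

Let $Q_e$ be the projector of $\mathcal V$ on the forms in $M\bar e$. It is the identity on the row index and a uniformly random rank-one projector on the column index. Let $\mathcal N_e$ be the sum of $Q_e$ over the $a$ holomorphic tensor factors.

The antiholomorphic factors contribute negative powers of $z_2$. Hence $\mathcal N_e\ge L$ on the range of $\mathcal P_e$, and
\begin{equation}
\binom Lr\mathcal P_e\le\binom{\mathcal N_e}r=\sum_{|\mathcal I|=r}\prod_{i\in\mathcal I}Q_e^{(i)} .
\end{equation}
The average over $e$ of each product is the projector that symmetrizes $r$ column indices, divided by $\binom{N+r-1}r$~\cite{Harrow}. On the bidegree $(n+j,j)$ it follows that
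\begin{equation}
\E_eS_e^2\le\frac{\rho^{4j}\binom{n+j}r}{\binom Lr\binom{N+r-1}r}.
\end{equation}
Since $\binom{n+j}r\le\binom nre^{jr/(n-r)}$, our choice of $\rho$ gives the first inequality of~\eqref{eq:lemma3}.

For the Hafnian, $\mathcal V=\mathrm{Sym}^2(\mathbb C^d)$, and the relevant bidegrees are $(n/2+j,j)$. Their holomorphic part embeds in $(\mathbb C^d)^{\otimes(n+2j)}$. The same argument applies with $\binom{n+2j}r$ in place of $\binom{n+j}r$, and this growth is cancelled by $\rho^{4j}=e^{-2jr/(n-r)}$. The amplitude $Z^e$ is fixed, because the $k$th term of~\eqref{eq:hftransfer} transforms as $z_1^{n-L}z_2^{2k+s}=z_1^{n-L}z_2^L$.

For the second inequality, let $p_l$ be the value of $p$ in~\eqref{eq:post} with $L$ replaced by $l$. On symmetric tensors of degree $n$ each symmetrizing projector is the identity, so
\begin{equation}
\sum_{l=r}^n\binom lrp_l=\binom nr\Big/\binom{N+r-1}r .
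\end{equation}
The ratio of the $l$th term to the preceding one is
\begin{equation}
\frac l{l-r}\,\frac{n-l+1}{n-l+N-1}.
\end{equation}
It is at least one exactly when $l\le r(n+N-1)/(N+r-2)$. The term $l=L$ is therefore the largest, and the sum is at most $(n+1)\binom Lrp$. This completes the proof.

\medskip
{\bf Truncated unitary matrices}--- For $m\ge4N$, an $N\times N$ block $X$ of $U$ has density proportional to $\det(1-XX^\dagger)^{m-2N}$ on the contractions~\cite{Collins}. A principal $2N\times2N$ block of $UU^T$ has density proportional to $\det(1-XX^\dagger)^{(m-4N-1)/2}$ on the symmetric contractions~\cite{FriedmanMello}.

The density of $\sqrt m\,X$ relative to the corresponding Gaussian is thus proportional to $\exp[\lambda\sum_i\phi(s_i)]$. Here $s_i$ are its squared singular values,
\begin{equation}
\phi(s)=s+(m-k)\ln(1-s/m),
\end{equation}
and $(\lambda,k)$ is $(1,2N)$ or $(\frac12,4N+1)$. For $m\ge40N$,
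\begin{equation}
\phi(s)\le\frac{ks}m-\frac{(m-k)s^2}{2m^2}\le\frac{k^2}{2(m-k)},
\end{equation}
while $\phi(s)\ge-s^2/m$ for $s\le m/2$. For large $N$, the Gaussian matrix has all $s_i\le20N$ with probability at least $1/2$. The normalizing constant is therefore at least $\frac12e^{-O(N^3/m)}$, and the density ratio is at most $2e^{C_0N^3/m}$.

\end{document}
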